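# THE ⊛-KERNEL OF A QUASIDIFFERENTIABLE FUNCTION ON ℝⁿ IS A QUASIDIFFERENTIAL OUTSIDE CODIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xia represented the directional derivative of a quasidifferentiable function by a kernel and a nonlinear ⊛-operation, assuming that the quasidifferentials have a ⊛-equivalent bounded subfamily. We consider any function that is quasidifferentiable throughout an open subset of $\mathbf R^n$, $n\ge3$, without assuming continuity. Outside countably many Lipschitz quasidifferentiable surfaces of codimension three, Xia's assumption holds automatically and the kernel is itself a quasidifferential. The description is exact: on any $F_\sigma$ subset of such a union of surfaces, both assertions fail everywhere for some Lipschitz quasidifferentiable function. In $\mathbf R^3$ the exceptional sets are precisely the countable sets. A corresponding theorem is proved for differences of convex functions.

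**Key words:** Quasidifferentiable function, star-kernel, kernelled quasidifferential, marginal function, singular set.

## CONTENTS

1. Introduction
2. The superderivative and the kernel at a single point
3. The ⊛-kernel without a boundedness assumption
4. Further results

References

## 1. INTRODUCTION

A function $f$ is quasidifferentiable (q.d.) at $x$, in the sense of [3], if its one-sided directional derivatives exist and have the form
$$f'(x;d)=\max_{v\in A}\langle v,d\rangle+\min_{w\in B}\langle w,d\rangle$$
with nonempty compact convex sets $A,B$. The class $\mathcal Df(x)$ of these pairs $[A,B]$, the quasidifferentials, is infinite. One would like to single out a member.

Consider first a convex function. Here $A+B=\partial f(x)+(B-B)$ for every quasidifferential. The natural pair $[\partial f(x),\{0\}]$ is therefore recovered from
$$\partial_\circledast f(x):=\bigcap_{[A,B]\in\mathcal Df(x)}(A+B),\qquad \partial^\circledast f(x):=\bigcap_{[A,B]\in\mathcal Df(x)}(B-B).\tag{1.1}$$
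Starting from this observation, Xia [12, Th. 3.5] obtained a representation
$$f'(x;d)=\min_{u\in\underline U}\langle u\circledast d\rangle-\min_{u\in\overline U}\langle u\circledast d\rangle .\tag{1.2}$$
His compact convex sets $\underline U,\overline U$ are built from limits of maximizers, and his ⊛-operations depend on $f$ and $x$. He assumes that $\mathcal Df(x)$ has a ⊛-equivalent bounded subfamily.

In this paper the *kernel* is the pair (1.1). Gao, Xia and Zhang [5] proved that in $\mathbf R^2$ it is always a quasidifferential, so that
$$f'(x;d)=\max_{u\in\partial_\circledast f(x)}\langle u,d\rangle-\max_{u\in\partial^\circledast f(x)}\langle u,d\rangle .\tag{1.3}$$
In higher dimensions, the results known to us concern special classes of functions or additional conditions at the point [13], [15], [8].

How much of (1.2) and (1.3) survives for $n\ge3$ if $f$ is only assumed to be q.d. on an open set? Theorem 3.7 shows that Xia's assumption, his representation and formula (1.3) all hold outside countably many Lipschitz q.d. surfaces of codimension three. It also shows that all three can fail at every point of any such union. Thus the sets that can consist entirely of exceptional points are determined exactly. We do not give a test for an individual point on these surfaces.

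The model for such a description is Zajíček's theorem [14] on singular points of convex functions. Luiro [9] estimated the non-differentiability sets of Lipschitz directionally differentiable functions in terms of tangential sets. Del Nin [2] covered the points where a measurable function has a nonconstant blow-up by Lipschitz graphs. Our countable decomposition is of the kind used in [2], and recovering a surface from partial conjugates is an idea of [14]. Lipschitz surfaces, however, form too large a class for an exact answer (see the remark in Section 4). To obtain q.d. surfaces we prove that, at a sharp minimum, a marginal function becomes q.d. after averaging over linear perturbations (Lemma 3.3).

Throughout, $n\ge3$.

## 2. THE SUPERDERIVATIVE AND THE KERNEL AT A SINGLE POINT

A difference of two finite sublinear functions will be called a *DS function*. Suppose that $q$ is sublinear on $\mathbf R^k$ and that $\psi$ has components $\psi_i=\alpha_i-\beta_i$ with $\alpha_i,\beta_i$ sublinear. For $N\ge\operatorname{Lip}q$, the function
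$$q\circ\psi+N\sum_i(\alpha_i+\beta_i)=\max_{v\in\partial q(0)}\sum_i\big[(N+v_i)\alpha_i+(N-v_i)\beta_i\big]\tag{2.1}$$
is sublinear. In particular, compositions of DS mappings are DS.

Call a sublinear function $q$ *admissible* for a DS function $h$ if $h+q$ is sublinear, and put
$$w_h(d):=\inf\{q(d)+q(-d)\mid q\text{ admissible for }h\}.$$
Let $h=f'(x;\cdot)$, and write $\sigma_C$ for the support function of $C$. Quasidifferentials correspond to admissible functions through $q=\sigma_{-B}$ and $h+q=\sigma_A$. Then
$$\sigma_{B-B}(d)=q(d)+q(-d),\qquad \sigma_{A+B}=h+\sigma_{B-B}.\tag{2.2}$$
Xia's directional subderivative and superderivative are therefore
$$\underline f'(x;\cdot):=\inf_{\mathcal Df(x)}\sigma_{A+B}=h+w_h,\qquad \overline f'(x;\cdot):=\inf_{\mathcal Df(x)}\sigma_{B-B}=w_h.\tag{2.3}$$

**DEFINITION 2.1** *For a function $f$ that is q.d. at $x$ we consider four properties.*

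(P1) *There is a ⊛-equivalent bounded subfamily, that is, a uniformly bounded subfamily of $\mathcal Df(x)$ giving the same infima in (2.3).*

(P2) *Each of $\underline f'(x;d)$ and $\overline f'(x;d)$ has the form $\min_{u\in U}\langle u\circledast d\rangle$. Here $U\subset\mathbf R^n$ is nonempty, compact and convex, and $\langle u\circledast d\rangle\ge\langle u,d\rangle$ is finite, convex and upper semicontinuous in $u\in U$, and sublinear in $d$.*

(P3) *The kernel is a quasidifferential, that is, (1.3) holds.*

(P4) *Some $[A_0,B_0]\in\mathcal Df(x)$ satisfies $A_0+B_0=\partial_\circledast f(x)$ and $B_0-B_0=\partial^\circledast f(x)$.*

Property (P2) is (1.2) together with the properties of ⊛ stated in [12, Lemmas 3.1–3.3, (3.10), (3.11), Remark 2]. Some regularity in $d$ must be required, since otherwise any function of $d$ is a minimum over a one-point set.

**PROPOSITION 2.2** *Property (P4) implies (P1), (P2) and (P3). Each of (P1) and (P2) implies that $\overline f'(x;\cdot)$ is Lipschitz.*

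**PROOF** Under (P4) both infima in (2.3) are attained at $[A_0,B_0]$ for all $d$. This gives (P1) and (P3). It also gives (P2): take for $U$ either set in (1.1), and put $\langle u\circledast d\rangle=\sigma_U(d)$.

Under (P1) the superderivative is an infimum of equi-Lipschitz functions (cf. [12, Prop. 2.4]). The same holds under (P2). Indeed, upper semicontinuity bounds $\langle u\circledast\pm e_i\rangle$ from above on $U$ for the basis vectors $e_i$, and sublinearity then gives a common Lipschitz constant. □

For a DS function $h$ put
$$\Lambda(h):=\{e\mid h(y+e)=h(y)+h(e)\ \text{ for all }y\}.$$
This is a linear subspace on which $h$ is linear. The next statement is the planar theorem of [5] with extra variables added. We include a proof by the measure argument familiar from the theory of planar minimal pairs [1].

**PROPOSITION 2.3** *If $\Lambda(f'(x;\cdot))$ has codimension at most two, then (P4) holds at $x$.*

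**PROOF** By (2.2) it suffices to find an admissible $q_0$ that minimizes $q(d)+q(-d)$ for all $d$ simultaneously.

First let $h$ be a DS function on $\mathbf R^2$. Put $e_\theta=(\cos\theta,\sin\theta)$ and let $\mu_h=(1+d^2/d\theta^2)\,h(e_\theta)$, a signed measure on the circle. We use three classical facts [10].

- The function $h$ is sublinear exactly when $\mu_h\ge0$.
- The measures $\mu_q$ of sublinear functions are exactly the finite nonnegative measures $\nu$ with $\int e_\theta\,d\nu=0$.
- One has $q(d)+q(-d)=\frac12\int|\det(e_\theta,d)|\,d\mu_q$.

Let $\mu^-$ be the negative part of $\mu_h$ and let $b=\int e_\theta\,d\mu^-$. A sublinear $q$ is admissible exactly when $\mu_q\ge\mu^-$. In that case
$$\int|\det(e_\theta,d)|\,d(\mu_q-\mu^-)\ge|\det(b,d)|.$$
Equality holds for all $d$ if $\mu_q-\mu^-$ is the mass $|b|$ placed at $-b/|b|$, or is zero when $b=0$. This defines $q_0$.

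Now let $h=f'(x;\cdot)$. Choose a subspace $\Lambda\subset\Lambda(h)$ of codimension two, and let $\pi$ be the orthogonal projection onto $Y=\Lambda^\perp$. Then $h-h\circ\pi$ is linear. If $q_0$ is the planar solution for $h|_Y$, then $q_0\circ\pi$ is admissible for $h$.

Let $q$ be any admissible function. After subtracting a linear function we may assume $q\ge0$. Put $\tilde q(y)=\inf_{e\in\Lambda}q(y+e)$ for $y\in Y$. Both $\tilde q$ and $h|_Y+\tilde q=\inf_{e\in\Lambda}(h\circ\pi+q)(\cdot+e)$ are finite and sublinear. Hence
$$q(d)+q(-d)\ge\tilde q(\pi d)+\tilde q(-\pi d)\ge q_0(\pi d)+q_0(-\pi d).\qquad\square$$

Codimension three is different. With $r_+=\max\{r,0\}$, define the piecewise linear DS function
$$h_0(y):=\big(\min\{y_1,\,y_3-|y_2|\}\big)_++\big(\min\{-y_1,\,y_3\}\big)_+,\qquad y\in\mathbf R^3,$$
and put $d_\varepsilon=(-\varepsilon,0,1)$.

**LEMMA 2.4** *Every $q$ admissible for $h_0$ satisfies $q(d_0)+q(-d_0)\ge2$. If $q$ is even, then $q(d_0)+q(-d_0)\ge3$. On the other hand, $w_{h_0}(d_\varepsilon)\le1+\varepsilon$ for $0<\varepsilon<1$.*

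**PROOF** Put $j(y)=q'(y;d_0)+q'(y;-d_0)$. This function is upper semicontinuous, because $q$ is convex. For $s>0$, the slope of $h_0$ along $d_0$ drops by $1$ at the points $(s,\pm1,1+s)$ and $(-s,1,s)$. Since $h_0+q$ is convex, $j\ge1$ at these points. Letting $s\downarrow0$ gives $j\ge1$ at $(0,\pm1,1)$ and $(0,1,0)$.

The slopes of the convex function $r\mapsto q(0,1,r)$ lie in $[-q(-d_0),q(d_0)]$, and they jump by at least $1$ at $r=0$ and at $r=1$. If $q$ is even, so is $j$, and there is a third such jump at $r=-1$. This proves the lower bounds.

For the upper bound put $c=y_1+\varepsilon y_3$. On a line parallel to $d_\varepsilon$, the quantities $c$ and $y_2$ are constant, and
$$h_0=\big(\min\{c-\varepsilon y_3,\,y_3-|y_2|\}\big)_++\big(\min\{\varepsilon y_3-c,\,y_3\}\big)_+ .$$
As functions of $y_3$, the two terms behave as follows.

- The first term is zero unless $c>\varepsilon|y_2|$. In that case its only drop in slope has size $1+\varepsilon$ and occurs at $y_3=(c+|y_2|)/(1+\varepsilon)$.
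- The second term is convex unless $c<0$. In that case its only drop in slope has size $1-\varepsilon$ and occurs at $y_3=-c/(1-\varepsilon)$.

Each line thus carries at most one drop, located at $y_3=\beta(c,y_2)$, where
$$\beta(c,y_2)=\begin{cases}-c/(1-\varepsilon),&c\le0,\\ \min\{c/\varepsilon,\ (c+|y_2|)/(1+\varepsilon)\},&c\ge0.\end{cases}$$
The function $q_1=(1+\varepsilon)(y_3-\beta)_+$ is continuous, positively homogeneous and piecewise linear. Both $q_1$ and $h_0+q_1$ are convex on all lines parallel to $d_\varepsilon$.

Choose finitely many planes $\{\ell_i=0\}$ through the origin such that both functions are linear on each cell they cut out. A continuous function of this kind is convex as soon as it is convex across each two-dimensional face. For faces transversal to $d_\varepsilon$ this has just been shown. Therefore
$$q=q_1+N\sum_{\ell_i(d_\varepsilon)=0}|\ell_i|$$
is admissible for large $N$. It satisfies $q(d_\varepsilon)+q(-d_\varepsilon)=1+\varepsilon$. □

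**PROPOSITION 2.5** *Suppose that, in linear coordinates $(\tau,\zeta)\in\mathbf R^{n-3}\times\mathbf R^3$,*
$$f'(x;(\tau,\zeta))=c\,h_0(\zeta-\psi(\tau))+\ell(\tau,\zeta),\tag{2.4}$$
*where $c>0$, $\psi$ is a DS mapping and $\ell$ is linear. Then $\overline f'(x;\cdot)$ is discontinuous, and none of (P1)–(P4) holds at $x$.*

**PROOF** We may take $c=1$. Write $\psi_i=\alpha_i-\beta_i$ with $\alpha_i,\beta_i$ sublinear, and let $q$ be admissible for $h_0$. The computation (2.1), applied to $q$ and to $h_0+q$, shows that
$$q(\zeta-\psi(\tau))+N\sum_i(\alpha_i+\beta_i)(\tau)$$
is admissible for $f'(x;\cdot)$ when $N$ is large. Conversely, a function admissible for $f'(x;\cdot)$ restricts on $\{\tau=0\}$ to one admissible for $h_0$. Hence $\overline f'(x;(0,\zeta))=w_{h_0}(\zeta)$, which is discontinuous at $d_0$ by Lemma 2.4. Proposition 2.2 excludes (P1), (P2) and (P4).

Suppose (P3) holds. The support function $q$ of the symmetric set $\partial^\circledast f(x)$ is then even and admissible, and $q\le\overline f'(x;\cdot)$. Thus $q(0,d_0)=\lim_{\varepsilon\downarrow0}q(0,d_\varepsilon)\le1$. But Lemma 2.4 gives $2q(0,d_0)\ge3$, a contradiction. □

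## 3. THE ⊛-KERNEL WITHOUT A BOUNDEDNESS ASSUMPTION

**DEFINITION 3.1** *A q.d. surface of codimension three is a set $\{t+\varphi(t)\mid t\in T\}$, where $\mathbf R^n=T\oplus Z$, $\dim Z=3$, and $\varphi:T\to Z$ is a Lipschitz mapping whose components are q.d. at every point. A set is called thin if it is covered by countably many such surfaces.*

For $n=3$ these surfaces are points. We write $(t,z)$ for $t+z$.

The first lemma is a standard smoothing device.

**LEMMA 3.2** *Let $F\subset\mathbf R^m$ be nonempty and closed, and let $u$ be a Lipschitz function on $\mathbf R^m$. There is a Lipschitz function $\tilde u$, smooth off $F$, with $|\tilde u-u|\le\frac12\operatorname{dist}(\cdot,F)^2$. If $u$ is q.d. at the points of $F$, then $\tilde u$ is q.d. everywhere and has the same directional derivatives on $F$. If $u$ is convex, then $\tilde u\ge u$.*

**PROOF** Take a smooth $\chi\ge0$ with zero set $F$ whose first and second derivatives have norm at most $1/(1+\operatorname{Lip}u)$. A series of bump functions with small coefficients will do. Let $\eta$ be a smooth even probability density supported in the unit ball, and put
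$$\tilde u(x)=\int u(x+\chi(x)y)\,\eta(y)\,dy.$$
This function is Lipschitz, and a change of variables shows that it is smooth where $\chi>0$. We have $|\tilde u-u|\le\chi\operatorname{Lip}u$, and $\chi$ and $\nabla\chi$ vanish on $F$. This gives the estimate, and with it the assertion on derivatives. The last assertion is Jensen's inequality. □

The following lemma is the main step. Its proof combines a comparison of conjugates, as in Toland's duality [11], with the area formula, used as in the Alexandrov–Bakelman–Pucci estimate.

**LEMMA 3.3** *Let $Q:\mathbf R^m\times\mathbf R^k\to\mathbf R$ be Lipschitz and q.d. at $(t_0,z_0)$. Suppose that for some $\varepsilon>0$*
$$Q(t_0,z)\ge Q(t_0,z_0)+\varepsilon|z-z_0|\qquad\forall z\in\mathbf R^k.$$
*For a bounded measurable function $\omega$ put*
$$V(t,v)=\inf_z\{Q(t,z)-\langle v,z\rangle\},\qquad \Psi(t)=\int_{|v|\le\varepsilon/2}V(t,v)\,\omega(v)\,dv .$$
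*Then $\Psi$ is Lipschitz on $\mathbf R^m$ and q.d. at $t_0$.*

**PROOF** We may assume $(t_0,z_0)=0$ and $Q(0)=0$. By linearity we may also assume $0\le\omega\le1$. Let $L=\operatorname{Lip}Q$ and $|v|\le\varepsilon/2$. Then $V(0,v)=0$ and $V(\cdot,v)$ is $L$-Lipschitz, so $\Psi$ is Lipschitz. A subscript on $V$ or $\Psi$ will indicate the function used in place of $Q$.

*Step 1: the directional derivative.* As $\lambda\downarrow0$, the functions $Q(\lambda\,\cdot)/\lambda$ converge locally uniformly to $H=Q'(0;\cdot)$. All of them, and $H$, are at least $\varepsilon|z|-L|t|$ at $(t,z)$ and at most $L|t|$ at $(t,0)$. The corresponding infima may therefore be restricted to $|z|\le4L|t|/\varepsilon$. Hence $V(\lambda t,v)/\lambda\to V_H(t,v)$ uniformly in $v$, and $\Psi'(0;\cdot)=\Psi_H$. It remains to prove that $\Psi_H$ is DS.

*Step 2: regularization.* Write $H=p-q$ with $p,q$ sublinear. Let $p_\delta,q_\delta$ be their mollifications, and put
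$$H_\delta=p_\delta-q_\delta,\qquad g=p_\delta+q_\delta+\sqrt{1+|z|^2}.$$
As $\delta\downarrow0$, $H_\delta\to H$ uniformly, and so $\Psi_{H_\delta}\to\Psi_H$ uniformly. The function $g$ has a Lipschitz constant $M$ independent of $\delta$. The functions $g$ and $g\pm H_\delta$ are convex, and $\nabla^2_zg$ is positive definite. From $-\nabla_z^2g\le\nabla_z^2H_\delta\le\nabla_z^2g$ we get
$$|\det\nabla_z^2H_\delta|\le\det\nabla_z^2g.\tag{3.1}$$

Put $W(t,u)=\inf_z\{g(t,z)-\langle u,z\rangle\}$. Since $g$ is $M$-Lipschitz, the convex set $\Omega=\{u\mid W(t,u)>-\infty\}$ does not depend on $t$ and lies in the ball of radius $M$. For $u\in\Omega$, the function $W(\cdot,u)$ is convex and $M$-Lipschitz. Thus
$$C_\delta(t)=\int_\Omega\big[W(t,u)-W(0,u)\big]\,du$$
is convex, vanishes at $0$, and has a Lipschitz constant independent of $\delta$.

*Step 3: $C_\delta-\Psi_{H_\delta}$ is convex.* Fix $t,e\in\mathbf R^m$ and write $\Delta F=F(t+e)+F(t-e)-2F(t)$. Put $N(u)=\Delta W(\cdot,u)\ge0$ for $u\in\Omega$.

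Given $v$, let $z$ minimize the coercive function $H_\delta(t,\cdot)-\langle v,\cdot\rangle$. Then $v=\nabla_zH_\delta(t,z)$. Put $u=\nabla_zg(t,z)$ and $r=g-H_\delta$. The function $r$ is convex and $\nabla_zr(t,z)=u-v$. With $b=r(t,z)-\langle u-v,z\rangle$, it follows that
$$r(t\pm e,z')-\langle u-v,z'\rangle\ge b\pm\langle\nabla_tr(t,z),e\rangle\qquad\forall z'.$$
Subtract this from $g(t\pm e,z')-\langle u,z'\rangle$ and take the infimum over $z'$. The result is
$$V_{H_\delta}(t\pm e,v)\le W(t\pm e,u)-b\mp\langle\nabla_tr(t,z),e\rangle .$$
Also $V_{H_\delta}(t,v)=W(t,u)-b$, because both infima are attained at $z$. Consequently $\Delta V_{H_\delta}(\cdot,v)\le N(u)$. Since $N\ge0$ and $0\le\omega\le1$,
$$\omega(v)\,\Delta V_{H_\delta}(\cdot,v)\le\sum_{z:\ \nabla_zH_\delta(t,z)=v}N(\nabla_zg(t,z)).$$

Integrate over $v$. The area formula [4, Sec. 3.3] and (3.1) give
$$\begin{aligned}\Delta\Psi_{H_\delta}&\le\int_{\mathbf R^k}N(\nabla_zg)\,|\det\nabla_z^2H_\delta|\,dz\\&\le\int_{\mathbf R^k}N(\nabla_zg)\,\det\nabla_z^2g\;dz\ \le\ \int_\Omega N(u)\,du=\Delta C_\delta .\end{aligned}$$
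The last inequality holds because $\nabla_zg(t,\cdot)$ is injective and takes its values in $\Omega$. The continuous function $C_\delta-\Psi_{H_\delta}$ is thus midpoint convex, hence convex.

*Step 4: passage to the limit.* Along a sequence $\delta\downarrow0$, the functions $C_\delta$ converge locally uniformly to a finite convex function $C$, and $C-\Psi_H$ is convex. Since $\Psi_H$ is positively homogeneous,
$$\Psi_H=C'(0;\cdot)-(C-\Psi_H)'(0;\cdot),$$
which is a DS function. □

A q.d. function need not be continuous, so Lemma 3.3 cannot be applied to it directly. We pass to a Lipschitz function that measures its distance from a fixed model.

Let $a$ be a DS function and let $\gamma$ be the standard Gaussian density on $\mathbf R^n$. For a Borel function $u:\mathbf R^n\to\mathbf R$ and $s\ge0$ define
$$D_a[u](x,s)=\iint\min\big\{|u(x+sy)-u(x+sy')-sa(y)+sa(y')|,\ s\big\}\,\gamma(y)\gamma(y')\,dy\,dy'.$$

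**LEMMA 3.4** *The following assertions hold.*

1. *$D_a[u]$ is Lipschitz on $\mathbf R^n\times[0,\infty)$.*
2. *Let $Z$ be a subspace with $Z\cap\Lambda(a)=\{0\}$. There is $\varepsilon>0$, depending only on $a$ and $Z$, such that for all $x$, all $s\ge0$ and all unit vectors $e\in Z$,*
$$D_a[u](x,s)+D_a[u](x+se,s)\ge4\varepsilon s.$$
3. *If $u$ is q.d. at $x_0$ and $h=u'(x_0;\cdot)$, then $(x,s)\mapsto D_a[u](x,|s|)$ is q.d. at $(x_0,0)$. Its derivative in the direction $(d,s)$ is $D_a[h](d,|s|)$.*

**PROOF** 1. For $s>0$ put $\gamma_{x,s}(Y)=s^{-n}\gamma((Y-x)/s)$. By the homogeneity of $a$,
$$D_a[u](x,s)=\iint\min\big\{|u(Y)-u(Y')-a(Y-x)+a(Y'-x)|,\ s\big\}\,\gamma_{x,s}(Y)\gamma_{x,s}(Y')\,dY\,dY'.\tag{3.2}$$
The minimum lies in $[0,s]$ and is Lipschitz in $(x,s)$, uniformly in $Y,Y'$. The gradient of $\gamma_{x,s}$ with respect to $(x,s)$ has $L^1$-norm at most $c_n/s$. Hence $D_a[u]$ is locally Lipschitz for $s>0$, with a uniform constant. The bounds $0\le D_a[u]\le s$ extend this to $s=0$.

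2. Add the expressions (3.2) for $x$ and for $x+se$. Bound both densities below by their minimum, and use the subadditivity of $r\mapsto\min\{|r|,s\}$ to eliminate $u$. The sum is at least $sJ(e)$, where
$$J(e)=\iint\min\{|b_e(y)-b_e(y')|,1\}\,\gamma_e(y)\gamma_e(y')\,dy\,dy',$$
$$b_e(y)=a(y)-a(y-e),\qquad\gamma_e(y)=\min\{\gamma(y),\gamma(y-e)\}.$$
If $J(e)=0$, then $b_e$ is constant, equal to $b_e(e)=a(e)$, and so $e\in\Lambda(a)$. The continuous function $J$ therefore has a positive minimum on the unit sphere of $Z$.

3. The functions $u_\lambda=(u(x_0+\lambda\,\cdot)-u(x_0))/\lambda$ converge pointwise to $h$. By bounded convergence,
$$\lambda^{-1}D_a[u](x_0+\lambda d,\lambda|s|)=D_a[u_\lambda](d,|s|)\longrightarrow D_a[h](d,|s|).$$
For fixed $y,y'$ write
$$h(d+sy)-h(d+sy')-sa(y)+sa(y')=P-R,$$
using one fixed decomposition of $h$. Here $P,R$ are sublinear in $(d,s)\in\mathbf R^{n+1}$, with Lipschitz constants $O(1+|y|+|y'|)$. We have
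$$\min\{|P-R|,s\}=\big(2\max\{P,R\}+s\big)-\max\{2P,\,2R,\,P+R+s\}.$$
Both terms on the right are sublinear and integrable against $\gamma(y)\gamma(y')$. Their integrals give a DS function of $(d,s)$. By (2.1) it remains DS when $|s|$ is substituted for $s$. □

**LEMMA 3.5** *If $f$ is q.d. at every point of an open set $S\subset\mathbf R^n$, then the set*
$$\Sigma(f):=\{x\in S\mid\operatorname{codim}\Lambda(f'(x;\cdot))\ge3\}$$
*is thin.*

**PROOF** The function $f$ is continuous along lines. By Lebesgue's theorem on separately continuous functions it is Borel. Extend it by zero outside $S$.

*Step 1: a countable decomposition.* Let $\mathcal A=\{f'(x;\cdot)\mid x\in\Sigma(f)\}$, with the metric of uniform convergence on the unit sphere. This metric space is separable. For each $a\in\mathcal A$ choose a three-dimensional subspace $Z_a$ with $Z_a\cap\Lambda(a)=\{0\}$, and let $\varepsilon_a$ be given by Lemma 3.4(2). The set
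$$\{h\in\mathcal A\mid D_a[h](0,1)<\varepsilon_a\}$$
is an open neighborhood of $a$. Countably many of these sets cover $\mathcal A$.

By Lemma 3.4(3), $D_a[f](x,s)/s\to D_a[f'(x;\cdot)](0,1)$ as $s\downarrow0$. Hence $\Sigma(f)$ is covered by countably many compact sets
$$G=\{x\in K\mid D_a[f](x,s)\le\varepsilon_as\ \text{ for }0\le s\le\delta\}.$$
Here $\delta>0$ is rational, and $K\subset S$ is a closed ball with rational center and radius and with diameter at most $\delta/2$.

Fix a nonempty $G$ and write $D,Z,\varepsilon$ for $D_a[f],Z_a,\varepsilon_a$. We show that $G$ lies on one q.d. surface.

*Step 2: minimization over the scale.* Put
$$Q_1(x,s)=2\varepsilon|s|-D(x,\min\{|s|,\delta\}),\qquad(x,s)\in\mathbf R^n\times\mathbf R.$$
This function is Lipschitz and vanishes for $s=0$. If $x\in G$, it is q.d. at $(x,0)$ and $Q_1(x,s)\ge\varepsilon|s|$. By Lemma 3.3,
$$\rho(x)=-\frac1\varepsilon\int_{-\varepsilon/2}^{\varepsilon/2}\inf_s\{Q_1(x,s)-vs\}\,dv$$
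is Lipschitz on $\mathbf R^n$ and q.d. at each point of $G$. It vanishes on $G$.

Inserting a fixed $s$ in the infimum gives $\rho(x)\ge-Q_1(x,s)$ for all $x$ and $s$. In particular $\rho\ge0$. For $x\in G$, a unit vector $e\in Z$ and $0\le s\le\delta$, Lemma 3.4(2) yields
$$\rho(x+se)\ge D(x+se,s)-2\varepsilon s\ge4\varepsilon s-\varepsilon s-2\varepsilon s=\varepsilon s.\tag{3.3}$$

*Step 3: minimization over $Z$.* Write $x=(t,z)\in Z^\perp\times Z$, let $K_Z$ be the projection of $K$ onto $Z$, and put
$$Q_2(t,z)=\rho(t,z)+2\varepsilon\operatorname{dist}(z,K_Z).$$
The last term is convex, so $Q_2$ is Lipschitz and q.d. at each point of $G$. For $(t_0,z_0)\in G$ we have
$$Q_2(t_0,z_0)=0,\qquad Q_2(t_0,z)\ge\varepsilon|z-z_0|\quad\forall z\in Z.\tag{3.4}$$
For $|z-z_0|\le\delta$ this follows from (3.3). For $|z-z_0|>\delta$ it follows from $\operatorname{dist}(z,K_Z)\ge|z-z_0|-\delta/2$. If $n=3$, then (3.4) shows that $G$ is a point, and we are done.

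For $n>3$, choose $\kappa>0$ so that $\kappa\int_{|v|\le\varepsilon/2}\langle v,z\rangle v\,dv=z$ for all $z\in Z$, the integral being taken in $Z$. Put
$$\varphi(t)=-\kappa\int_{|v|\le\varepsilon/2}\inf_z\{Q_2(t,z)-\langle v,z\rangle\}\;v\,dv.$$
By Lemma 3.3, the components of $\varphi$ are Lipschitz, and they are q.d. at every point of the compact projection $F$ of $G$ onto $Z^\perp$. For $(t_0,z_0)\in G$ the infimum equals $-\langle v,z_0\rangle$ by (3.4), so $\varphi(t_0)=z_0$.

Lemma 3.2 now gives a Lipschitz mapping that is q.d. everywhere and agrees with $\varphi$ on $F$. Its graph contains $G$. □

**LEMMA 3.6** *For every thin $F_\sigma$ set $E\subset\mathbf R^n$ there is a Lipschitz function $f$ on $\mathbf R^n$ that is differentiable off $E$ and has a directional derivative of the form (2.4) at every point of $E$.*

**PROOF** Assume $E\ne\emptyset$. Write $E=\bigcup_jF_j$, where $F_j$ is a nonempty compact subset of a q.d. surface $z=\varphi_j(t)$, in linear coordinates depending on $j$. Apply Lemma 3.2 to $h_0(z-\varphi_j(t))$ and $F_j$. We obtain a Lipschitz function $u_j$ that is smooth off $F_j$ and satisfies
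$$u_j(x)=0,\qquad u_j'(x;(\tau,\zeta))=h_0(\zeta-\varphi_j'(t;\tau))\qquad\text{for }x=(t,z)\in F_j.\tag{3.5}$$

Put $E_j=F_j\setminus\bigcup_{i<j}F_i$. Choose a smooth compactly supported $\chi_j\ge0$ that vanishes on $\bigcup_{i<j}F_i$ and is positive on $E_j$. The product $\chi_ju_j$ is differentiable off $F_j$. It is also differentiable on $\bigcup_{i<j}F_i$, where $\chi_j$ vanishes to second order. Thus it is differentiable off $E_j$.

Choose $c_j>0$ so that the supremum norm and the Lipschitz constant of $c_j\chi_ju_j$ are at most $2^{-j}$, and put
$$f=\sum_jc_j\chi_ju_j.$$
Since the Lipschitz constants are summable, directional derivatives can be taken term by term.

Off $E$ the derivatives of all terms are linear, so the Lipschitz function $f$ is differentiable there. A point $x\in E$ belongs to exactly one $E_j$. The $j$-th term then contributes $c_j\chi_j(x)u_j'(x;\cdot)$, and the other terms contribute a linear function. This is (2.4). □

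The main theorem now follows.

**THEOREM 3.7** *Let $n\ge3$.*

1. *Let $f$ be q.d. at every point of an open set $S\subset\mathbf R^n$. Then (P1)–(P4) hold at all $x\in S$ outside a thin set. At these points the subderivative and the superderivative are the support functions of the nonempty compact convex sets $\partial_\circledast f(x)$ and $\partial^\circledast f(x)$, and*
$$f'(x;d)=\max_{u\in\partial_\circledast f(x)}\langle u,d\rangle-\max_{u\in\partial^\circledast f(x)}\langle u,d\rangle\qquad\forall d\in\mathbf R^n.$$
2. *For every thin $F_\sigma$ set $E$ there is a Lipschitz q.d. function on $\mathbf R^n$ for which each of (P1)–(P4) fails exactly on $E$.*
3. *Fix any one of (P1)–(P4), and let $E\subset\mathbf R^n$ be arbitrary. There is a q.d. function on an open set containing $E$ for which this property fails at every point of $E$ if and only if $E$ is thin.*

**PROOF** Assertion 1 follows from Lemma 3.5 and Propositions 2.3 and 2.2. For assertion 2 take the function of Lemma 3.6. Proposition 2.5 applies on $E$, and Propositions 2.3 and 2.2 apply off $E$. In assertion 3, necessity follows from 1. For sufficiency, apply 2 to the union of the surfaces covering $E$, which is an $F_\sigma$ set. □

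## 4. FURTHER RESULTS

By the *exceptional set* of $f$ we mean the set where a fixed one of (P1)–(P4) fails. The statements below hold for each of the four choices.

**COROLLARY 4.1** *The exceptional sets of q.d. functions on $\mathbf R^3$ are exactly the sets that are at most countable.*

**PROOF** For $n=3$ these are the thin sets, and each of them is $F_\sigma$. □

**COROLLARY 4.2** *Let $f$ be q.d. on an open set $S\subset\mathbf R^n$. Its exceptional set has σ-finite $(n-3)$-dimensional Hausdorff measure. If $\Gamma$ is a Lipschitz image of $\mathbf R^2$, then for almost every $y\in\mathbf R^n$ properties (P1)–(P4) hold at all points of $(y+\Gamma)\cap S$.*

**PROOF** The first assertion holds for every thin set. The vectors $y$ for which $y+\Gamma$ meets a given q.d. surface of codimension three form a Lipschitz image of $\mathbf R^{n-3}\times\mathbf R^2$. This is a null set in $\mathbf R^n$. □

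For differences of finite convex functions (d.c. functions) the answer is a different class of sets. Define *d.c. surfaces* as in Definition 3.1, requiring instead that the components of $\varphi$ be d.c.

**THEOREM 4.3** *The exceptional set of a d.c. function on $\mathbf R^n$ is covered by countably many d.c. surfaces of codimension three. Conversely, every $F_\sigma$ set with such a cover is the exceptional set of a d.c. function.*

**PROOF** Let $f=p-q$ with $p,q$ convex. Every vector orthogonal to the affine hull of $\partial p(x)+\partial q(x)$ belongs to $\Lambda(f'(x;\cdot))$. Hence $\dim\partial(p+q)(x)\ge3$ on $\Sigma(f)$. Zajíček [14] proved that the points where the subdifferential of a finite convex function has dimension at least three are covered by countably many d.c. surfaces of codimension three. Propositions 2.3 and 2.2 give the first assertion.

For the converse we repeat the proof of Lemma 3.6 with a smoothing that preserves the d.c. property. By (2.1), applied with convex $\alpha_i,\beta_i$, the function $h_0(z-\varphi_j(t))$ is d.c. On an open ball containing $F_j$ it equals $p-q$, where $p,q$ are convex and globally Lipschitz.

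Let $\tilde p$ be given by Lemma 3.2, and let $\hat p$ be the convex envelope of $P=\tilde p+|\cdot|^2$. Then
$$p+|\cdot|^2\le\hat p\le p+|\cdot|^2+\tfrac12\operatorname{dist}(\cdot,F_j)^2.\tag{4.1}$$
We check that $\hat p$ is differentiable at each $x\notin F_j$, by the usual contact point argument for convex envelopes. Since $P$ is continuous and grows superlinearly, $\hat p(x)=\sum\lambda_iP(x_i)$ for some convex combination $x=\sum\lambda_ix_i$ with all $\lambda_i>0$. Therefore
$$\hat p(x)\ge p(x)+|x|^2+\sum\lambda_i|x_i-x|^2.$$
By (4.1), some $x_i$ lies outside $F_j$. Any affine function supporting $\hat p$ at $x$ touches $P$ from below at $x_i$, so its slope is $\nabla P(x_i)$. Thus $\hat p$ has only one subgradient at $x$.

Define $\hat q$ in the same way. Then $u_j=\hat p-\hat q$ is d.c., is differentiable off $F_j$, and satisfies (3.5).

The product $\chi_ju_j$ is d.c. by [7], so there is a convex $g_j$ with $g_j(0)=0$ such that $g_j+\chi_ju_j$ is convex. We may take $g_j$ Lipschitz. Indeed, we can replace it by a Lipschitz convex function that agrees with it on an open ball containing the support of $\chi_j$. Choose $c_j$ as in Lemma 3.6, with the additional condition $\sum c_j\operatorname{Lip}g_j<\infty$. Then $f=\sum c_j\chi_ju_j$ is d.c., and its exceptional set is the prescribed one. □

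**REMARK** Already in $\mathbf R^4$, q.d. surfaces cannot be replaced in Theorem 3.7(3) by Lipschitz surfaces or by d.c. surfaces. Consider a curve $\Gamma_g=\{(t,g(t),0,0)\mid t\in\mathbf R\}$ with $g$ Lipschitz. If it is covered by countably many q.d. or d.c. curves, then by Baire's theorem an arc of it lies in one of them. On some interval, $g$ then has a right derivative everywhere. In the d.c. case this derivative also has bounded variation there.

Let $g$ be a primitive of the indicator of a measurable set such that both the set and its complement have positive measure in every interval (see [6] for such sets). A right derivative existing throughout an interval would be of the first Baire class, and it would take each of the values $0$ and $1$ on a dense subset. This is impossible. Hence no q.d. function has all of this Lipschitz curve in its exceptional set.

Now let $g'$ be bounded and continuous, with unbounded variation on every interval. Then $\Gamma_g$ is the exceptional set of a Lipschitz q.d. function, but it is not contained in the exceptional set of any d.c. function.
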